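# SEPARATION RANK AND THE COMPLEXITY OF CONCAVE EXPECTATIONAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Hellinger affinity of two product distributions is easy to compute because its integrand factorizes. We ask whether a functional $F_f(P,Q)=\mathbf E_{x\sim Q}[f(P(x)/Q(x))]$ can be easy for any other reason. Under the randomized Exponential Time Hypothesis in its almost-everywhere form, it cannot. For every non-negative concave $f\not\equiv0$ with $f(0)=0$, the functional is computable to any precision in polynomial time on products if and only if $f$ is efficiently evaluable and $f(uv)$ has approximate rank polynomial in the number of bits of precision. In that case a deterministic algorithm expands $f$ in polynomially many complex powers, each of which factorizes. More generally, the rank determines the running time up to polynomials. The lower bound is a single unconditional reduction: an oracle for any functional of large rank decides 3-colourability on a number of vertices logarithmic in the rank. Unconditionally, the log, exponential, harmonic, tanh, arctan and root-harmonic overlaps are computable in polynomial time, and the capped log, exponential and root overlaps are #P-hard.

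## 1 INTRODUCTION

Let $P$ and $Q$ be product distributions given by their marginals. Since $\sqrt{uv}=\sqrt u\sqrt v$, the affinity $\sum_x\sqrt{P(x)Q(x)}$ is a product of one-dimensional sums, and $t$ bits of it cost time polynomial in $t$. The statistical similarity $\sum_x\min(P(x),Q(x))$, which gives the error of the optimal naive-Bayes classifier, is instead #P-hard (Bhattacharyya et al., 2023). Both belong to the family

$$F_f(P,Q):=\sum_{x:Q(x)>0}Q(x)\,f\!\left(\frac{P(x)}{Q(x)}\right),$$

where $f:[0,\infty)\to[0,\infty)$ is *admissible*, meaning that it is concave, vanishes at $0$, and is not identically zero.

Anonymous (2027) shows that the whole family admits relative error $\varepsilon$ in time polynomial in $1/\varepsilon$. At high precision the members differ. That paper proves #P-hardness for $\min(r,c)$, observes that factorizing quantities are easy, and leaves nine named functionals unresolved.

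Behind these cases is a question about the entire family: *is factorization the only reason a functional can be easy?* A positive answer needs a hardness proof for an integrand about which nothing is known except that it fails to factorize. We give such a proof.

### 1.1 THE RANK

Factorization must be allowed several terms and a small error.

**Definition 1.1** (Separation rank). Let $\rho_f(t)$ be the least $k$ for which there are complex-valued functions $a_1,b_1,\dots,a_k,b_k$ with

$$\Big|f(uv)-\sum_{j\le k}a_j(u)b_j(v)\Big|\le2^{-t}\qquad\text{for all }u,v\in[e^{-t},e^t].$$

The functions $a_j,b_j$ need not be computable, or even measurable. An explicit counterpart is a *$t$-expansion* of $f$: a list of Gaussian rationals $(d_j,s_j)$ with $|\mathrm{Re}\,s_j|\le1$ such that

$$\Big|f(r)-\sum_jd_jr^{s_j}\Big|\le2^{-t}\qquad\text{whenever }|\log r|\le2t.$$

Every $t$-expansion has at least $\rho_f(t)$ terms.

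### 1.2 OUR RESULTS

*A classification of the family.* Throughout, computing a real number means producing $t$ bits of it, with $t$ given in unary.

**Theorem 1.2** (Classification). *Assume Hypothesis 2.2. For every admissible $f$, the following are equivalent.*

1. *$F_f$ is computable in bounded-error randomized polynomial time on products over $\{0,1\}^n$.*
2. *$f$ is evaluable in polynomial time and $\rho_f(t)=t^{O(1)}$.*
3. *A $t$-expansion of $f$ can be found deterministically in time $t^{O(1)}$.*
4. *$F_f$ is computable in deterministic polynomial time on products over arbitrary finite alphabets, and on pairs of Bayes nets of any fixed width.*

Only $(1)\Rightarrow(2)$ uses the hypothesis. Some assumption is needed: if #P functions were computable in polynomial time, summing rounded terms would compute $F_f$ for every evaluable $f$.

*Matching bounds at every growth rate (Theorem 4.1 and Corollary 5.4).* Given an upper bound $R$ on $\rho_f(N^{O(1)})$, inputs of size $N$ take time $(NR)^{O(1)}$. Conversely, under the hypothesis, an algorithm with running time $W$ forces $\rho_f(t)\le(t\,W(t^{O(1)}))^{O(1)}$.

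*Individual functionals (Table 1 and Propositions 5.5 and 5.6).* Six of the nine unresolved functionals are computable in polynomial time, and three are #P-hard. Any corner in $f$ causes NP-hardness. Smoothness is nevertheless not the criterion: some $C^\infty$ integrands are NP-hard, and some that are not $C^3$ are easy.

### 1.3 TECHNIQUES AND RELATED WORK

Large rank forces a periodized version of $f(e^x)$ to have many non-negligible Fourier coefficients. We know neither where they are nor what their phases are. The reduction hashes each frequency to a candidate colouring of a graph. It then uses the oracle to apply a filter that suppresses the frequencies whose colourings are improper. A further random filter detects whether any frequency survived. The spectrum of $f$ thus performs the exhaustive search. The hashing follows the tradition of Valiant & Vazirani (1986), and the last step is a quantitative Schwartz–Zippel test.

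The algorithmic direction combines known ideas. Vedaldi & Zisserman (2012) expand homogeneous kernels, including the intersection, $\chi^2$ and Jensen–Shannon kernels, in imaginary powers by windowing and periodization. Zhu et al. (2022) compose privacy losses through characteristic functions. The easy rows of Table 1 are close in spirit to both. The term *separation rank* is from Beylkin & Mohlenkamp (2002). The link between Hankel rank and exponential sums goes back to Kronecker; see Beylkin & Monzón (2005) for approximate versions. We locate frequencies by aliasing modulo primes, following Iwen (2010).

Cruz et al. (2026) characterize the $f$-divergences that tensorize exactly, which is the algebraic counterpart of our question. Approximation schemes for total variation and statistical similarity (Feng et al., 2024; Bhattacharyya et al., 2025; Anand et al., 2026) depend polynomially on $1/\varepsilon$. Complexity results for integration (Friedman, 1984; Kawamura et al., 2015) describe the hardest functions in a smoothness class, whereas Theorem 1.2 classifies each integrand individually.

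**Outline.** Section 2 fixes the model, and Section 3 relates rank to Fourier sparsity. Section 4 gives the algorithm and Section 5 the reduction. The appendices contain the remaining proofs.

## 2 PRELIMINARIES

Fix an admissible $f$. Constants may depend on $f$ and may be built into algorithms. We take $t\ge2$ and write $g(x):=f(e^x)$ and $\mathrm e(\theta):=e^{2\pi i\theta}$. The distance from $\theta$ to the nearest integer is $\|\theta\|$.

An admissible $f$ is non-decreasing and satisfies $f(\lambda r)\le\lambda f(r)$ for $\lambda\ge1$ (Anonymous, 2027, Lemma 2.7). Hence, for either one-sided derivative,

$$0\le g'(x)\le g(x)=O(e^{|x|}).\tag{2.1}$$

Rounding $\log u$ to a grid of spacing $2^{-O(t)}$ therefore gives $\rho_f(t)\le2^{O(t)}$. The rank is non-decreasing in $t$.

**Definition 2.1** (Input model). A *request* consists of rational tables for $P,Q$ and a precision $t$ in unary. Its *size* $N$ is its bit-length, and an answer is a rational within $2^{-t}$ of $F_f(P,Q)$. We call $f$ *evaluable* if its value at a rational is computable in the same sense in polynomial time. A pair of Bayes nets has *width* $w$ if it comes with a tree decomposition of width $w$ such that, for each net, every node shares some bag with all its parents.

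Products have width $0$, and nets on a common forest have width $1$.

**Hypothesis 2.2** (Randomized ETH, almost everywhere). There is $\delta>0$ such that no randomized algorithm running in time $O(2^{\delta\nu})$ decides satisfiability of all $\nu$-variable 3-CNF formulas, with error at most $1/3$, for infinitely many $\nu$.

The same statement follows, with another $\delta$, for 3-colourability of $m$-vertex graphs. Indeed, for every $\epsilon>0$, a $\nu$-variable 3-CNF reduces in time $2^{\epsilon\nu}\nu^{O(1)}$ to a disjunction of at most $2^{\epsilon\nu}$ colouring instances with at most $C_\epsilon\nu$ vertices (Impagliazzo et al., 2001). Pad these with isolated vertices to reach a residue class modulo $C_\epsilon$ containing infinitely many sizes on which the colouring algorithm succeeds.

**Lemma 2.3** (Gaussians as exponential sums). *Given integers $X,B\ge1$ and a sign, one can compute in time $(X+B)^{O(1)}$ rationals $d_j$ and $\sigma_j\in[0,1]$ such that $|e^{\pm x^2}-\sum_jd_je^{\sigma_jx}|\le2^{-B}$ on $[-X,X]$.*

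*Proof.* A Taylor polynomial of degree $d=O(X^2+B)$ has error at most $2^{-B-1}$. Its Lipschitz constant on $[-X-1,X+1]$ is $e^{O(X^2)}$. Substitute $(e^{\eta x}-1)/\eta$ for $x$, which changes the argument by at most $\eta X^2$ when $\eta X\le1$. A suitable $\eta=2^{-O(X^2+B)}$ adds error at most $2^{-B-1}$ and has $d\eta\le1$. Expand in powers of $e^{\eta x}$. □

**Lemma 2.4** (Rank bounds the spectrum). *Let $G$ be continuous and $L$-periodic. If $G(x+y)$ is uniformly within $\eta$ of a kernel of rank $k$ on $[0,L]^2$, then at most $k$ Fourier coefficients of $G$ exceed $\eta$ in modulus.*

*Proof.* Restrict to $M$ equally spaced points of the period. The matrix $(G(x+y)/M)$ is circulant up to a column permutation, so its singular values are the moduli of the discrete Fourier coefficients. It lies within $\eta$ of a rank-$k$ matrix in operator norm, so at most $k$ of these exceed $\eta$. Let $M\to\infty$. □

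## 3 SEPARATION RANK

### 3.1 WHY THE RANK MATTERS

Given $t$, put $L:=C_1t$ and $T:=C_2t^2$. The integer $C_1\ge8$, and then the integer $C_2$, are sufficiently large constants. Define

$$G(x):=\sum_{j\in\mathbb Z}g(x+jL)\,e^{-(x+jL)^2}=\sum_{k\in\mathbb Z}c_k\,\mathrm e(kx/L),\qquad K_b:=\{k:|c_k|>2^{-b}\}.$$

**Lemma 3.1** (Rank and sparsity). *There is a constant $C$ such that the following hold.*

(a) *We have $|c_k|\le2^T/(1+k^2)$. For $b\ge T$, we have $K_b\subseteq[-2^b,2^b]$ and $\sum_{k\notin K_b}|c_k|\le2^{-b/3}$.*

(b) *An $L$-periodic trigonometric polynomial with $n$ terms that is uniformly within $2^{-T/4}$ of $G$ yields, in polynomial time, a $t$-expansion with at most $t^Cn$ terms. In particular, $\rho_f(t)\le t^C|K_T|$.*

(c) *$|K_{12T}|\le t^C\rho_f(t^C)$.*

The proof is in Appendix A. Part (c) bounds the number of frequencies the algorithm must find. Part (b) supplies the frequencies used by the reduction.

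### 3.2 REPRESENTATIVE FUNCTIONALS

**Table 1:** High-precision computation on products. Caps are fixed positive rationals, with $c<1$ for the capped exponential. The last column is unconditional (Propositions 4.3 and 5.5).

| $f(r)$ | $\rho_f(t)$ | Anonymous (2027) | Complexity |
|---|---|---|---|
| $\log(1+r)$, $1-e^{-r}$, $r/(1+r)$ | $O(t^2)$ | open | polynomial |
| $\tanh r$, $\arctan r$ | $O(t^2)$ | open | polynomial |
| $2\sqrt r/(1+\sqrt r)$ | $O(t^2)$ | open | polynomial |
| $\min(r,c)$ | $2^{\Theta(t)}$ | #P-hard | #P-hard |
| $\min(\log(1+r),\beta)$, $\min(1-e^{-r},c)$ | $2^{\Theta(t)}$ | partial | #P-hard |
| $\min(\sqrt r,1)$ | $2^{\Theta(t)}$ | open | #P-hard |

For $r/(1+r)$ the value is rational. Our claim concerns its digits, not its representation as a fraction.

## 4 GENERIC ALGORITHM

**Theorem 4.1** (Generic algorithm). *Let $f$ be admissible and evaluable, and let $C$ be as in Lemma 3.1. Given $t$ and a positive integer $R\ge\rho_f(t^C)$, a deterministic algorithm finds a $t$-expansion in time $(tR)^{O(1)}$. From an $(N+1)$-expansion, any request of size $N$ and fixed width can be answered in time polynomial in $N$ and the bit-length of the expansion.*

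**Algorithmic idea.** The significant frequencies are few but may be exponentially large. Sampling $G$ at $p$ equally spaced points groups them by residue modulo $p$:

$$A_{p,y}(x):=\frac1p\sum_{j=0}^{p-1}G(x+jL/p)\,\mathrm e(-jy/p)=\sum_{k\equiv y\ (\mathrm{mod}\ p)}c_k\,\mathrm e(kx/L).$$

Most primes isolate any given significant frequency. The change of phase under a small shift of $x$ then identifies it.

### 4.1 ALGORITHM AND PROOF

**Setup.** Put $\sigma:=t^CR$, $\eta:=2^{-4T}$ and $\xi:=L2^{-T-2}$. Let $\mathcal P$ consist of the first $3\sigma(12T+1)$ primes.

**Algorithm 1** (Finding an expansion).

1. For all $p\in\mathcal P$, residues $y$ and $x\in\{0,\xi\}$, compute $\widetilde A_{p,y}(x)$ within $\eta$ of $A_{p,y}(x)$.
2. Whenever both values have modulus at least $2^{-T-1}$, compute
$$\frac{2^{T+2}}{2\pi}\arg\frac{\widetilde A_{p,y}(\xi)}{\widetilde A_{p,y}(0)}$$
within $1/4$ and round it to an integer $k$. Keep $k$ as a candidate if $|k|\le2^T$.
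3. For each candidate $k$, let $\widetilde c_k$ be the median of $\widetilde A_{p,k}(0)$ over $p\in\mathcal P$, taken separately in the real and imaginary parts.
4. Apply Lemma 3.1(b) to $\widetilde G(x):=\sum_k\widetilde c_k\,\mathrm e(kx/L)$.

**Lemma 4.2** (Recovery). $\sup_x|G(x)-\widetilde G(x)|\le2^{-T/4}$.

*Proof.* Fix $|k|\le2^T$. By Lemma 3.1, there are at most $\sigma$ nonzero differences $k-k'$ with $k'\in K_{12T}$, and each has at most $12T+1$ prime factors. At least two thirds of the primes in $\mathcal P$ therefore divide none of them. For these primes, Lemma 3.1(a) gives

$$|\widetilde A_{p,k}(x)-c_k\,\mathrm e(kx/L)|\le2\eta\qquad(x\in\{0,\xi\}).$$

If $k\in K_T$, such a prime passes the test in Step 2. The true phase is $2\pi k2^{-T-2}\in[-\pi/2,\pi/2]$, and the measured phase differs from it by $O(2^T\eta)$. The displayed quantity in Step 2 is thus $k+O(2^{-2T})$, so $k$ becomes a candidate.

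For every candidate, the median satisfies $|\widetilde c_k-c_k|\le3\eta$. The total error is at most $3\eta(2^{T+1}+1)+2^{-T/3}\le2^{-T/4}$. □

*Proof of Theorem 4.1.* The primes, and hence the number of candidates, are bounded by $(tR)^{O(1)}$. By (2.1), each value of $G$ needs $t^{O(1)}$ evaluations of $f$ to $t^{O(1)}$ bits. Together with Lemma 4.2, this proves the first claim.

In a request of size $N$, every positive $P(x)$ or $Q(x)$ is at least $2^{-N}$. Since $f(0)=0$, an $(N+1)$-expansion gives

$$\Big|F_f(P,Q)-\sum_jd_jM_{s_j}\Big|\le2^{-N-1},\qquad M_s:=\sum_{x:P(x)Q(x)>0}P(x)^sQ(x)^{1-s}.$$

Interpret every power of $0$ as $0$. On products, $M_s=\prod_i\sum_yp_i(y)^sq_i(y)^{1-s}$. At fixed width, $M_s$ is a sum of products of factors supported on bags, so variable elimination computes it. Each factor has modulus at most $2^N$, and errors in the factors are amplified by at most $2^{O(N^2)}$. Polynomially many bits therefore suffice. Return the real part of the sum. □

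### 4.2 APPLICATIONS

**Proposition 4.3** (Analytic integrands). *If $f$ is holomorphic on $\mathrm{Re}\,r>0$ and is $O(1+|r|)$ on $|\arg r|\le\pi/4$, then $\rho_f(t)=O(t^2)$.*

*Proof.* The function $g$ is holomorphic and $O(e^{|\mathrm{Re}\,x|})$ on $|\mathrm{Im}\,x|\le\pi/4$. Partition $[-t,t]$ into $O(t)$ intervals $I_j$ with centres $x_j$ and radii at most $\pi/8$. By Cauchy's estimate, for $x,y\in[-t,t]$,

$$g(x+y)=\sum_j\sum_{l<d}\mathbf 1[x\in I_j]\,(x-x_j)^l\,\frac{g^{(l)}(x_j+y)}{l!}+O(e^{2t}2^{-d}).$$

Each summand has rank one, and $d=O(t)$ suffices. □

The six uncapped integrands in Table 1 are evaluable and satisfy this condition. On products, a nonzero $F_f$ is at least $f(1)\tau^n$, where $\tau$ is the least positive marginal probability (Anonymous, 2027, Lemma 2.8). These six functionals therefore also admit relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

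## 5 GENERIC HARDNESS

**Theorem 5.1** (Generic hardness). *Let $f$ be admissible, and let $C$ be as in Lemma 3.1. There is a randomized algorithm, with an oracle for $F_f$ on binary products, that takes $t$ and an $m$-vertex graph and runs in time $(t+m)^{O(1)}$. It always rejects a graph that is not 3-colourable. If*

$$\rho_f(t)\ge10\,t^C\,24^m,\tag{5.1}$$

*it accepts every 3-colourable graph with probability at least $4/5$.*

The reduction rests on two lemmas, proved in Appendix B. For real $x,h_1,\dots,h_n$ and complex $z_1,\dots,z_n$, write

$$\Sigma(\Gamma):=\sum_{S\subseteq[n]}\Big(\prod_{i\in S}z_i\Big)\,\Gamma\Big(x+\sum_{i\in S}h_i\Big).$$

This is the value at $x$ after applying the $n$ operators $\Gamma\mapsto\Gamma+z_i\Gamma(\cdot+h_i)$.

**Lemma 5.2** (The oracle applies filters). *Suppose $n,t,|x|,|h_i|$ and $\log(1+|z_i|)$ are at most $B$, and the parameters can be read to any precision in polynomial time. With the oracle, $\Sigma(g)$ and $\Sigma(G)$ can be computed within $2^{-B}$ in time $B^{O(1)}$. The oracle also evaluates $f$.*

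**Lemma 5.3** (A selective filter). *For each integer $U\ge2$ there is a product $\Psi(\theta)=\prod_l\frac12(1+\gamma_l\mathrm e(\theta))$ of $U^{O(1)}$ factors, with polynomial-time computable $\gamma_l$ of modulus at most $7$, such that $|\Psi|\le1$ and*

$$|\Psi(\theta)|\le e^{-U}\ \text{ if }\|\theta\|\le\tfrac14,\qquad|\Psi(\theta)|\ge\tfrac14\ \text{ if }\|\theta\|\ge\tfrac7{24}.$$

**Construction.** Let the graph have vertex set $[m]$ and edge set $E$. Put

$$m':=m+|E|,\qquad J:=2T+2m'+4,\qquad a:=2^{-T-2m'-1},\qquad\zeta:=a\,(30J)^{-J}.$$

Choose $U=O(J\log J)$ with $2^{T+2}(1+10J)^Je^{-U}\le\zeta/4$. For $\theta\in(\mathbb R/\mathbb Z)^m$, define

$$\Phi(\theta):=\prod_{v\in[m]}\Psi(3\theta_v+\tfrac12)\prod_{uv\in E}\Psi(\theta_u-\theta_v).$$

Draw $\alpha,\beta$ uniformly from $[0,1)^m$, generating their bits as needed. Draw $z_1,\dots,z_J$ uniformly from $\{1,\dots,10J\}$. All draws are independent. Set

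$$H(x):=\sum_kc_k\,\Phi(k\alpha+\beta)\,\mathrm e(kx/L),\qquad Z:=\sum_{S\subseteq[J]}\Big(\prod_{j\in S}z_j\Big)H\Big(L\sum_{j\in S}2^{-j}\Big).$$

Compute $Z$ within $\zeta/8$, and accept if the estimate has modulus at least $\zeta/2$.

*Proof of Theorem 5.1.*

*Running time.* Each linear factor of $\Phi(k\alpha+\beta)$ has the form $\frac12(1+\gamma\,\mathrm e(kh))$, where $|\gamma|\le7$ and $|h|\le3$ do not depend on $k$. This is the Fourier multiplier of $\Gamma\mapsto\frac12(\Gamma+\gamma\Gamma(\cdot+Lh))$. Up to a known power of two, $Z$ is therefore a sum $\Sigma(G)$ with $m'U^{O(1)}+J$ operators. Lemma 5.2 computes it in time $(t+m)^{O(1)}$.

*Graphs that are not 3-colourable.* We claim that $|\Phi|\le e^{-U}$ everywhere. This is immediate if some vertex has $\|3\theta_v+\frac12\|\le\frac14$. Otherwise each $\theta_v$ lies within $1/12$ of one of $0,\frac13,\frac23$, which defines a colouring. Some edge $uv$ is monochromatic, so $\|\theta_u-\theta_v\|\le\frac16$, and the claim follows.

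Lemma 3.1(a) gives $\sum_k|c_k|\le2^{T+2}$. Hence $|Z|\le(1+10J)^J2^{T+2}e^{-U}\le\zeta/4$, and the algorithm rejects.

*Some frequency finds a colouring.* Now let $\chi:[m]\to\{0,1,2\}$ be proper, and consider the box

$$\mathcal B:=\{\theta:\|\theta_v-\chi(v)/3\|\le1/48\text{ for all }v\}.$$

It has measure $24^{-m}$. On it, every argument of $\Psi$ is at distance at least $7/24$ from the integers, so $|\Phi|\ge4^{-m'}$.

For $k\ne k'$, the pair $(k\alpha+\beta,(k'-k)\alpha)$ is uniform on the product of two tori. The points $k\alpha+\beta$ are therefore uniform and pairwise independent. By (5.1) and Lemma 3.1(b), $|K_T|\ge10\cdot24^m$. Chebyshev's inequality shows that, with probability at least $9/10$, some $k\in K_T$ lands in $\mathcal B$. The $k$-th Fourier coefficient of $H$ then has modulus at least $2^{-T}4^{-m'}=2a$.

*The surviving frequency is visible on the grid.* Consider the $k$-th discrete Fourier coefficient of $H$ on the grid of spacing $L2^{-J}$. It is the sum of the Fourier coefficients at all $k'\equiv k\pmod{2^J}$. Since $|k|\le2^T$, every such $k'\ne k$ has $|k'|\ge2^{J-1}$. By Lemma 3.1(a) and $|\Phi|\le1$, these contribute at most $2^{T+3-J}=a$ in total. Thus $|H|\ge a$ at some grid point. Equivalently, the multilinear polynomial $Z(z_1,\dots,z_J)$ has a coefficient of modulus at least $a$.

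*Cancellation is unlikely.* Suppose $\max(|u|,|v|)\ge b>0$. At most one $z\in\{1,\dots,10J\}$ satisfies $|u+vz|<b/(30J)$. Indeed, two such values would give $|v|<2b/(30J)$ and then $|u|<(1+20J)b/(30J)<b$.

Substitute $z_1,\dots,z_J$ in turn. At each step, apply this observation to a largest coefficient and the coefficient with which it merges. With probability at least $1-1/(10J)$, the largest modulus falls by a factor of at most $30J$. Hence $|Z|\ge\zeta$ with conditional probability at least $9/10$. The algorithm accepts with probability at least $(9/10)^2>4/5$. □

### 5.1 APPLICATIONS

**Corollary 5.4** (Time lower bounds). *Let $f$ be admissible.*

(a) *If $\rho_f(t)\ge2^{t^c}$ for some $c>0$ and all large $t$, then $F_f$ on binary products is NP-hard under randomized Turing reductions.*

(b) *Assume Hypothesis 2.2. If a bounded-error algorithm computes $F_f$ on binary products in non-decreasing time $W(N)$, then $\rho_f(t)\le(t\,W(t^{O(1)}))^{O(1)}$.*

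*Proof.* For (a), some $t=m^{O(1)}$ satisfies (5.1).

For (b), let $\delta\le1$ be the constant in the hypothesis for 3-colourability. Given an $m$-vertex graph, run Theorem 5.1 for every $t\le2^{\delta m/3}$. Stop each run after $2^{\delta m/3}$ steps, and accept if any completed run accepts. Answer each oracle call by a median of $O(m)$ trials, so that all answers are correct with probability at least $1-2^{-m}$. This takes time $O(2^{\delta m})$ and rejects non-colourable graphs with that probability.

For a suitable constant $C'\ge1$, the run with parameter $t$ takes at most $V:=t^{C'}W(t^{C'})$ steps whenever $m\le t$. Given $t$, put $m:=\lceil(3/\delta)\log_2V\rceil$.

If $m>t$, then $\rho_f(t)\le2^{O(t)}\le V^{O(1)}$. If $m\le t$, the run with parameter $t$ is started and completed. In that case (5.1) would make the algorithm correct on all $m$-vertex graphs. Since $m\to\infty$ with $t$, this can happen for only finitely many $t$. For the rest, $\rho_f(t)<10t^C24^m=V^{O(1)}$. □

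*Proof of Theorem 1.2.* Lemma 5.2 and Corollary 5.4(b) give $(1)\Rightarrow(2)$. Theorem 4.1 gives $(2)\Rightarrow(3)\Rightarrow(4)$, and $(4)\Rightarrow(1)$ is immediate. □

The next two propositions are proved in Appendix C.

**Proposition 5.5** (Corners). *If an admissible $f$ is not differentiable at some $r_0>0$, then $\rho_f(t)=\Omega(2^{t/2})$, so $F_f$ is NP-hard under randomized reductions. If also $r_0$ is polynomial-time computable and $f$ is $C^2$ on closed intervals on both sides of $r_0$, then $F_f$ on binary products is #P-hard under deterministic Turing reductions.*

This covers every capped row of Table 1.

**Proposition 5.6** (Smoothness is not the criterion). *There are evaluable admissible integrands with each of the following properties on $(0,\infty)$.*

(a) *$f$ is not $C^3$, and $F_f$ is computable in polynomial time on products.*

(b) *$f$ is $C^\infty$, and $F_f$ is NP-hard on products under randomized reductions.*

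(c) *$f$ is $C^\infty$, and $F_f$ is computable on products in time $N^{O(\log N)}$. Under Hypothesis 2.2, it is neither computable in polynomial time nor NP-hard.*

By (c), under the hypothesis, the family has no dichotomy between polynomial time and #P-hardness of the kind known for counting constraint satisfaction (Cai & Chen, 2017).

## 6 CONCLUSION

Under Hypothesis 2.2, the rank of the two-variable kernel $f(uv)$ determines, up to polynomials, the cost of computing $F_f$ for every evaluable admissible $f$. Any polynomial-time algorithm for binary products can then be replaced by a deterministic one that only sums complex moments of the likelihood ratio, and so also works at bounded width.

Two questions remain. We do not know whether exponential rank always gives #P-hardness, since our reduction detects a solution without counting solutions. The polynomial losses also leave open the exact exponent of $1/\varepsilon$ for each hard functional.

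## A PROOF OF LEMMA 3.1

**(a)** Write $g'(x)=e^xf'(e^x)$. On $[j,j+1]$ the second factor is non-negative, non-increasing and at most $e^{-j}g(j)$. The variation of $g'$ there is therefore $O(e^{|j|})$.

It follows that $\varphi(x):=g(x)e^{-x^2}$ is integrable and has an integrable derivative of bounded variation. Two integrations by parts give $|\widehat\varphi(\omega)|=O(1/(1+\omega^2))$. Since $c_k=\widehat\varphi(2\pi k/L)/L$, there is a constant $A\ge1$ with

$$|c_k|\le\frac{AL}{1+k^2}.$$

Splitting the sum at $|k|=\sqrt{AL2^b}$ gives

$$\sum_{k\notin K_b}|c_k|\le\sum_k\min\Big(2^{-b},\frac{AL}{1+k^2}\Big)\le7\sqrt{AL2^{-b}}.$$

All the claims follow once $C_2$ is large enough that $7\sqrt{AL}\le2^{T/6}$.

**(b)** Let $|x|\le2t\le L/4$. For $j\ne0$ we have $x^2-(x+jL)^2\le-j^2L^2/2$. By (2.1),

$$|g(x)-e^{x^2}G(x)|=O\Big(\sum_{j\ne0}e^{2|j|L-j^2L^2/2}\Big)=O(e^{-L}).$$

Replace $G$ by the given polynomial, which is $O(1)$ because $G$ is. Then replace $e^{x^2}$ using Lemma 2.3 with $X=2t$ and $B=T$. The total error is

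$$O(e^{-L})+e^{4t^2}2^{-T/4}+O(2^{-T})\le2^{-t-1}.$$

The result is a sum of $nt^{O(1)}$ exponentials whose exponents have real parts in $[0,1]$. Rounding the coefficients and the imaginary parts of the exponents to polynomially many bits gives a $t$-expansion. By (a), this argument applies to $\sum_{k\in K_T}c_k\mathrm e(kx/L)$, which bounds $\rho_f(t)$.

**(c)** Let $x,y\in[0,L]$. Truncating the series for $G(x+y)$ to $|j|\le j_0=O(T)$ costs at most $2^{-12T-1}$. All remaining arguments have modulus at most $X:=(j_0+2)L$.

Take an integer $B\ge X$. Each kernel $g((x+jL)+y)$ is within $2^{-B}$ of one of rank $\rho_f(B)$. By Lemma 2.3, each $e^{-(x+y+jL)^2}$ is within $2^{-B}$ of a kernel of rank $B^{O(1)}$. The rank of a pointwise product is at most the product of the ranks.

Multiplying and summing gives a kernel of rank at most $(2j_0+1)B^{O(1)}\rho_f(B)$, at an additional error of $O(j_0e^X2^{-B})$. Some $B=O(X+T)=t^{O(1)}$ makes this at most $2^{-12T-1}$. Apply Lemma 2.4. □

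## B PROOFS FOR THE REDUCTION

### B.1 PROOF OF LEMMA 5.2

**Positive weights.** Let $\lambda,u_i,z_i$ be positive rationals, and define binary marginals

$$q_i:=\frac{(1,z_i)}{1+z_i},\qquad p_i:=\frac{(1,z_iu_i)}{1+z_iu_i}.$$

The outcome indexed by $S$ has likelihood ratio $\kappa\prod_{i\in S}u_i$, where $\kappa:=\prod_i(1+z_i)/(1+z_iu_i)$.

Put $\mu:=\lambda/\kappa$ and add a rescaling coordinate, as in Anonymous (2027, Theorem G.5). If $\mu\le1$, use $p_0=(\mu,1-\mu)$ and $q_0=(1,0)$. Otherwise use $p_0=(1,0)$ and $q_0=(1/\mu,1-1/\mu)$. The second symbol contributes nothing, since it has either zero $Q$-mass or ratio zero. Therefore

$$F_f(P,Q)=\frac{\min(1,1/\mu)}{\prod_i(1+z_i)}\sum_S\Big(\prod_{i\in S}z_i\Big)f\Big(\lambda\prod_{i\in S}u_i\Big).$$

The case $n=0$ evaluates $f$. Taking $\lambda\approx e^x$ and $u_i\approx e^{h_i}$ computes $\Sigma(g)$ for positive weights. The prefactor is at least $2^{-B^{O(1)}}$, and by (2.1) the sum is $2^{B^{O(1)}}$-Lipschitz in its parameters. Hence $B^{O(1)}$ bits suffice for both the rounding and the oracle.

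**Complex weights.** Choose an integer $\Lambda\ge1+2\max_i|z_i|$ with $\Lambda=2^{O(B)}$, and set

$$z_i(y):=\mathrm{Re}\,z_i+y\,\mathrm{Im}\,z_i+\Lambda(1+y^2).$$

These weights are at least $1$ for real $y$, and they equal $z_i$ at $y=\sqrt{-1}$. With them, $\Sigma(g)$ is a polynomial in $y$ of degree at most $2n$. Evaluate it at $y=0,\dots,2n$ and interpolate. The Lagrange coefficients have modulus $2^{O(n\log(n+1))}$, so polynomial precision again suffices.

**From $g$ to $G$.** All arguments in $\Sigma$ have modulus at most $B+B^2$, and its weights have total modulus at most $e^{B^2}$. We may therefore truncate the series defining $G$ to $B^{O(1)}$ translates, each of which only changes $x$.

On the resulting range, use Lemma 2.3 to replace the Gaussian by $B^{O(1)}$ exponentials, with error $2^{-B^{O(1)}}$ small enough to absorb the weights and the growth of $g$. Finally, $\Sigma$ applied to $y\mapsto g(y)e^{\sigma y}$ equals $e^{\sigma x}\Sigma(g)$ with the weights changed to $z_ie^{\sigma h_i}$. Thus $\Sigma(G)$ is approximated by a combination of $B^{O(1)}$ sums already treated, with coefficients of modulus at most $2^{B^{O(1)}}$. □

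### B.2 PROOF OF LEMMA 5.3

Let $D$ be the least integer with $(5/4)^D\ge U+1$, and put $D':=\lfloor(5/2)^D\rfloor=U^{O(1)}$. Consider

$$\psi(\theta):=\big(1-\cos^{2D}(\pi\theta)\big)^{D'}\in[0,1].$$

If $\|\theta\|\le1/4$, then $\cos^2(\pi\theta)\ge1/2$, so $\psi\le\exp(-D'2^{-D})\le e^{-U}$. If $\|\theta\|\ge7/24$, then $\cos^2(\pi\theta)<2/5$. With $y:=(2/5)^D\le1/2$, this gives $\psi\ge(1-y)^{1/y}\ge1/4$.

It remains to factor $\psi$. Write $z=\mathrm e(\theta)$ and $w=\cos^2(\pi\theta)=(2+z+z^{-1})/4$. Then $1-w^D=\prod_{\omega^D=1}(1-\omega w)$, and

$$|1-\omega w|=\frac{|z^2+(2-4/\omega)z+1|}{4}=\Big|\frac{1+\gamma z}{2}\Big|\,\Big|\frac{1+\gamma^{-1}z}{2}\Big|,$$

where $\gamma+\gamma^{-1}=2-4/\omega$. The quadratic formula computes $\gamma^{\pm1}$, and $|\gamma+\gamma^{-1}|\le6$ gives $|\gamma|^{\pm1}\le7$. Taking each factor $D'$ times yields $\Psi$ with $2DD'$ factors and $|\Psi|=\psi$. □

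## C PROOFS FOR INDIVIDUAL FUNCTIONALS

### C.1 PROOF OF PROPOSITION 5.5

**Rank.** Let $\Delta:=f'(r_0-)-f'(r_0+)>0$. Choose $c>0$ so that the slope of $f$ falls by at most $4\Delta/3$ on $[r_0e^{-c},r_0e^c]$.

For an integer $n$, put $r_j:=r_0e^{jc/n}$. Let $s_j$ be the slope of the chord of $f$ over $[r_j,r_{j+1}]$, and let $d_j:=s_{j-1}-s_j\ge0$. Then $d_0\ge\Delta$, and telescoping gives $\sum_{|j|<n}d_j\le4\Delta/3$. The $n\times n$ matrix $(d_{i-j})$ is thus diagonally dominant with margin at least $2\Delta/3$.

With $v_j:=e^{-jc/n}$,

$$s_{i-j}=\frac{f(r_{i+1}v_j)-f(r_iv_j)}{(r_{i+1}-r_i)\,v_j}.$$

So $(d_{i-j})$ is obtained from $(f(r_iv_j))$ by taking linear combinations of rows and rescaling columns. For large $t$, substituting the approximation of Definition 1.1 gives a matrix of rank at most $\rho_f(t)$ whose entries differ from $d_{i-j}$ by $O(n2^{-t})$. When $n$ is a sufficiently small multiple of $2^{t/2}$, this matrix is still strictly diagonally dominant. Hence $\rho_f(t)\ge n$.

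**Counting.** Put $x_0:=\log r_0$ and $D_h(x):=2g(x)-g(x-h)-g(x+h)$. Taylor's theorem on each side of $x_0$ gives

$$D_h(x_0)=r_0\Delta h+O(h^2),\qquad D_h(x_0+jh)=O(h^2).$$

The second estimate is uniform over nonzero integers $j$ with $|j|h$ sufficiently small.

Given positive integers $w_1,\dots,w_n,b$, it is #P-hard to find the number $k$ of sets $S$ with $\sum_{i\in S}w_i=b$. Take $h:=c'2^{-n}/(b+\sum_iw_i)$ for a small rational constant $c'>0$. Three applications of Lemma 5.2 compute

$$\sum_SD_h\Big(x_0+h\Big(\sum_{i\in S}w_i-b\Big)\Big)=k\,D_h(x_0)+O(2^nh^2).$$

Dividing by $D_h(x_0)$ and rounding recovers $k$. □

### C.2 PROOF OF PROPOSITION 5.6

For $a_k\ge0$ with $\sum_{k\ge1}k^2a_k\le1/5$, put

$$h(x):=1+\sum_{k\ge1}a_k\cos kx,\qquad f(r):=\sqrt r\,h(\log r),\qquad f(0):=0.$$

Then $h>0$ and $r^2f''(r)=\sqrt r\,(h''-h/4)(\log r)\le0$, so $f$ is admissible. For $t\ge7$,

$$\#\{k:a_k>2^{1-t}\}\le\rho_f(t)\le1+2\,\#\{k:a_k>2^{-8t}\}.\tag{C.1}$$

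For the lower bound, divide $g(x+y)$ by $e^{x/2}e^{y/2}\ge1$ on $[0,2\pi]^2$ and apply Lemma 2.4. For the upper bound, discard the terms with $a_k\le2^{-8t}$. The error is at most $e^t\sum_k\min(2^{-8t},k^{-2})\le3e^t2^{-4t}\le2^{-t}$, and each remaining cosine has rank at most two.

Let $c>0$ be a sufficiently small rational, and let $j$ range over the non-negative integers.

**(a)** Take $a_k=ck^{-3}$ for $k=2^j$, and $a_k=0$ otherwise. Then (C.1) gives $\rho_f(t)=O(t)$. Since $k^3a_k\not\to0$, the function $h$ is not $C^3$.

**(b)** Take $a_k=c2^{-j^2}$ for $2^j\le k<2^{j+1}$. Then $\rho_f(t)=2^{\Theta(\sqrt t)}$.

**(c)** Take $a_k=c2^{-2^{\lceil\sqrt j\rceil}}$ on the same blocks. Then $\rho_f(t)=2^{\Theta(\log^2t)}$.

In (b) and (c) the coefficients decay faster than every power of $k$, so $f$ is $C^\infty$. In all three cases, $t$ bits of $h$ require only $O(t)$ values of $j$. Each block is evaluated through

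$$\sum_{2^j\le k<2^{j+1}}e^{ikx}=e^{i2^jx}\prod_{l<j}\big(1+e^{i2^lx}\big),$$

so all three integrands are evaluable. Theorem 4.1 and Corollary 5.4 give the stated upper and lower bounds. Finally, NP-hardness in (c) would yield a randomized quasi-polynomial algorithm for satisfiability, contrary to Hypothesis 2.2. □
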